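# A Sharp Trade-off between Noise and Overlap in Multi-source Matrix Integration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-source matrix integration recovers a matrix of rank $r$ from noisy principal sub-matrices that share some of their entities. We ask when the missing blocks can be imputed better than by zeros. We study the sampling model of Zhou, Cai and Lu with Gaussian embeddings and many large, thinly overlapping sources. Suppose that source $s$ samples about $n_s$ of the $N$ entities and has noise variance $\sigma_s^2$. The answer is governed by the single number $\Lambda=N^{-1}\sum_s(n_s-\sigma_s^2)_+^2$. If $\Lambda>r+2$, a polynomial-time estimator explains an explicit positive fraction of the variance of the missing entries, although a typical pair of sources is disjoint. If $\Lambda\le(1-\epsilon)r$ and the source sizes are balanced, no estimator explains more than a fraction $O(1/r)$. For large rank the statistical and computational thresholds therefore coincide at $\Lambda=r$. The lower bound rests on an inequality of Hardy–Littlewood–Sobolev type on the orthogonal group.

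**Keywords:** Block-wise missingness, matrix completion, orthogonal synchronization, phase transition.

## 1 Introduction

Relatedness matrices built from different corpora or health systems cover different vocabularies. Merging them is a matrix completion problem in which whole blocks are missing. Each source determines embeddings of its own entities only up to an orthogonal transformation, and the shared entities are what ties these coordinate systems together. Shared entities are often scarce, since they may have to be matched by hand.

Zhou, Cai and Lu (2021) modelled each source as a noisy principal sub-matrix on a random set of entities. Their method, BONMI, aligns each pair of sources by an orthogonal Procrustes step. Its guarantee requires every pair to share on the order of $r\log N$ entities, and the noise in every source to be small relative to the signal. Bishop and Yu (2014) attach sources one at a time, and Zheng and Tang (2024) align them along chains. Both need an overlap of at least $r$ at each step. Global registration methods use all overlaps at once, with guarantees based on affine rigidity (Gortler et al., 2013; Chaudhury et al., 2015).

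These are sufficient conditions for accurate recovery. They leave open the point at which integration becomes possible at all, and how much overlap compensates for a given amount of noise. We answer both questions for many large sources. For large rank, and under a balance condition on the sizes, the transition occurs at
$$\sum_{s=1}^m (n_s-\sigma_s^2)_+^2=Nr. \tag{1}$$
Thus noise of variance $\sigma_s^2$ has the same effect on the threshold as deleting $\sigma_s^2$ entities from source $s$. After this deletion, the number of observed entries must exceed $Nr$.

Two lines of work are closest to ours. Zheng, De and Kunisky (2026) treat matrix integration as a global synchronization problem. They analyze alignment in ranks one and two, and prove lower bounds for detection in rank one. We treat estimation in every rank, and our two bounds meet as the rank grows. Perry et al. (2016) and Yang, Wee and Fan (2024) study thresholds for synchronization over compact groups, where every pair of nodes has a weak measurement of its whole relative rotation. Here the graph is sparse, and an edge reveals the rotation along only one direction. That measurement carries on the order of $r$ nats, so a weak-signal Gaussian approximation is not available.

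The paper makes three contributions. First, it reduces the noisy sub-matrices to a synchronization model with no asymptotic loss of information about the missing blocks. Second, it gives an efficient estimator that works above (1). Third, it proves a matching lower bound for all estimators.

Section 2 presents the model, the reduction and the algorithm. Section 3 states the main theorems, and Section 4 discusses their scope. All proofs are in the supplement.

## 2 Methodology

### 2.1 Notations

We write $[m]=\{1,\dots,m\}$ and $x_+=\max(x,0)$. The Frobenius norm is $\|\cdot\|_{\rm F}$. The orthogonal group is $O(r)$, and $dQ$ is its Haar probability measure. Kullback–Leibler divergence is denoted by ${\rm KL}$. The symbol $C_\epsilon$ stands for constants that depend only on $\epsilon$.

### 2.2 Model

Let $X\in\mathbb R^{N\times r}$ have independent rows $x_i\sim N(0,I_r)$, and put $W^*=XX^\top$. Source $s\in[m]$ includes each entity in its index set $\mathcal V_s$ independently with probability $p_s$. It reports
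$$W^s=W^*_{\mathcal V_s,\mathcal V_s}+\sigma_sE^s .$$
The $E^s$ are independent symmetric matrices with independent centered Gaussian entries, of variance 1 off the diagonal and 2 on it. The parameters $r,p_s,\sigma_s$ are known.

The target is the sub-matrix $W_0^*$ of $W^*$ indexed by $\bigcup_s\mathcal V_s$. We measure error by
$${\rm Risk}(\widehat W)=\mathbb E\|\widehat W-W_0^*\|_{\rm F}^2\,/\,\mathbb E\|W_0^*\|_{\rm F}^2 ,$$
so the zero estimator has risk 1. Put $n_s=Np_s$.

**Assumption 1.** There are finitely many types of source. A fraction $\pi_a$ of the sources have type $a$, and these satisfy $p_s=c_a/\sqrt{mN}$ and $\sigma_s^2=\nu_an_s$ with $c_a,\nu_a>0$. The rank and the numbers $\pi_a,c_a,\nu_a$ stay fixed while first $N\to\infty$ and then $m\to\infty$.

We index type parameters by a source or by its type, as convenient. Define
$$\theta_s=(1-\sigma_s^2/n_s)_+,\qquad w_s=c_s\theta_s,\qquad \bar c=\frac1m\sum_sc_s,$$
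$$\Lambda=\frac1N\sum_s(n_s-\sigma_s^2)_+^2=\frac1m\sum_sw_s^2,\qquad \Lambda_3=\frac1m\sum_sw_s^3 .$$
An entity is *private* to $s$ if it belongs to $\mathcal V_s$ and to no other index set.

**Remark 1.** Source $s$ shares about $c_s\bar c$ entities with all other sources together. In our normalization, the noise condition of Zhou, Cai and Lu reads $\sigma_s^2\ll n_s$. Assumption 1 allows any ratio $\sigma_s^2/n_s>0$.

### 2.3 The Large-source Limit

Take the $r$ leading unit eigenvectors of $W^s$, with random signs, as the columns of a matrix, and multiply it by $|\mathcal V_s|^{1/2}$. Let $y_{i,s}\in\mathbb R^r$ be the row of entity $i$.

As $N\to\infty$, the rows of the shared entities follow a *graph model*. The graph has vertex set $[m]$, with independent ${\rm Poisson}(c_sc_t/m)$ numbers of edges between distinct $s$ and $t$. Each vertex carries an independent Haar matrix $Q_s\in O(r)$. Each edge $e$ between $s$ and $t$ independently carries jointly Gaussian standard vectors $u_{e,s},u_{e,t}$ with cross-covariance $\sqrt{\theta_s\theta_t}\,I_r$. The data $\mathcal D$ consist of the graph and the vectors $y_{e,s}=Q_su_{e,s}$. Set
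$$q_{st}=\mathbb E\big\|\mathbb E[Q_sQ_t^\top\mid\mathcal D]\big\|_{\rm F}^2\in[0,r],\qquad \omega_{st}=\frac{c_sc_t}{(m\bar c)^2}.$$

**Proposition 2.** *Fix $m$ and let $N\to\infty$.*

*(i) The risk of every estimator satisfies*
$$\liminf_N{\rm Risk}(\widehat W)\ge\sum_{s\ne t}\omega_{st}\big(1-\theta_s\theta_tq_{st}/r\big).$$

*(ii) Let $H_{st}$ be functions of $\mathcal D$, possibly randomized, with $\|H_{st}\|_{\rm F}\le\sqrt r$. Evaluate them on the rows of the shared entities. Impute $\sqrt{\theta_s\theta_t}\,y_{i,s}^\top H_{st}y_{j,t}$ when $i$ and $j$ are private to distinct sources $s$ and $t$, and impute zero elsewhere. Then the risk converges to*
$$1-\sum_{s\ne t}\omega_{st}\theta_s\theta_t\Big(1-\frac1r\,\mathbb E\|H_{st}-Q_sQ_t^\top\|_{\rm F}^2\Big).$$

Part (i) covers estimators that use the whole of each $W^s$, including its remaining eigenvectors.

### 2.4 The Path-sum Algorithm

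Suppose that $\Lambda>r+2$. Sources with $\theta_s=0$ are discarded, and for them we set $\alpha_s=0$ and $H_{st}=H_{ts}=0$. For the others put
$$\alpha_s=\Big(1+\frac{\Lambda_3}{w_s\Lambda}\cdot\frac{r+2}{\Lambda-r-2}\Big)^{-1},\qquad L=\Big\lceil\frac{2\log m}{\log\{\Lambda/(r+2)\}}\Big\rceil .$$

*Step I: Cross-products.* For $s\neq t$ compute
$$A_{st}=\sqrt{\theta_s\theta_t}\sum_{i\in\mathcal V_s\cap\mathcal V_t}y_{i,s}y_{i,t}^\top .$$
BONMI takes the polar factor of a matrix of this kind. Here $A_{st}$ typically has rank zero or one.

*Step II: Summation over paths.* For $s\ne t$ compute
$$T_{st}=\frac{m}{w_sw_t\Lambda^{L-1}}\sum A_{s_0s_1}A_{s_1s_2}\cdots A_{s_{L-1}s_L},$$
where the sum runs over sequences of distinct sources with $s_0=s$ and $s_L=t$.

*Step III: Imputation.* Let $H_{st}$ be the projection of $\alpha_s\alpha_tT_{st}$ onto the Frobenius ball of radius $\sqrt r$. Impute as in Proposition 2(ii), and call the result $\widehat W^{\rm path}$.

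**Remark 3 (Computational complexity).** Sums over self-avoiding paths come from community detection (Massoulié, 2014). Following Hopkins and Steurer (2017), we evaluate them by color coding (Alon et al., 1995).

Color the sources uniformly at random with $L+1$ colors. A given path receives distinct colors with probability $\varpi\ge e^{-L-1}$. Dynamic programming over sets of colors computes the sums over such paths in $O(2^Lm^3r^3)$ operations. Divide by $\varpi$ and average over $\lceil m/\varpi^2\rceil$ colorings. Since $L=O(\log m)$, the total time is polynomial, with an exponent depending on $\Lambda/(r+2)$. Theorem 4 also holds for this implementation.

## 3 Theoretical Analysis

The upper bound holds for every rank and every list of types.

**Theorem 4.** *Under Assumption 1, if $\Lambda>r+2$, then*
$$\limsup_{m\to\infty}\ \lim_{N\to\infty}{\rm Risk}(\widehat W^{\rm path})\le1-\Big(\frac{\sum_a\pi_ac_a\theta_a\alpha_a}{\sum_a\pi_ac_a}\Big)^2<1 .$$

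The lower bound needs a balance condition, with a parameter $\epsilon\in(0,1)$.

**Assumption 2.** $n_t\theta_t^2\le(1-\epsilon)n_s$ for all $s,t\in[m]$.

For sources of equal size, this says only that the ratios $\sigma_s^2/n_s$ are bounded away from zero. The noise levels may otherwise differ arbitrarily.

**Theorem 5.** *Under Assumptions 1 and 2, if $\Lambda\le(1-\epsilon)r$, then*
$$\liminf_{m\to\infty}\ \liminf_{N\to\infty}\ \inf_{\widehat W}{\rm Risk}(\widehat W)\ge1-\frac{C_\epsilon}{r}.$$

Letting the rank grow in the two theorems gives the threshold (1).

**Corollary 6.** *Under Assumptions 1 and 2, fix $\pi_a$, $\nu_a$ and $c_a/\sqrt r$, so that $\kappa=\Lambda/r$ is fixed. Let $N$, $m$ and $r$ tend to infinity in this order.*

- *If $\kappa<1$, the optimal risk tends to 1.*
- *If $\kappa>1$, the risk of $\widehat W^{\rm path}$ stays bounded away from 1. For identical sources it is asymptotically at most $1-\theta^2(1-1/\kappa)^2$.*

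**Remark 7.** With probability tending to one, no two sources share three entities. For $r\ge3$, methods that need a pairwise overlap of $r$ therefore cannot start.

Theorem 4 also goes beyond affine rigidity. Consider identical sources that share $d=c^2$ entities each on average. Affine rigidity requires the linear equations $(v_s-v_t)^\top x_i=0$, for $i\in\mathcal V_s\cap\mathcal V_t$, to force $v_1=\dots=v_m$. There are $mr$ unknowns and about $md/2$ equations, so this fails when $d<2r$. Theorem 4 needs only $d\theta^2>r+2$.

**Remark 8.** Since $q_{st}\le r$, Proposition 2 bounds the limiting risk below by $1-(\sum_a\pi_ac_a\theta_a/\sum_a\pi_ac_a)^2$. If all the $c_a$ are scaled up together, then $\alpha_a\to1$ whenever $\theta_a>0$. The path-sum estimator therefore also approaches the optimal risk far above the threshold.

**Remark 9.** Theorem 4 is a bound of Kesten–Stigum type. Along the paths, the squared signal grows like $\Lambda^{2L}$, while the contribution of repeated edges grows at most like $\{(r+2)\Lambda\}^L$. The harder task is to show that nothing else does better. We reduce it to an $L^D$ bound for functions in the Hilbert space with kernel $\det(I-ZZ'^\top)^{-1}$ (Lemma S.2). The range of exponents $D$ in that lemma yields the constant 1 in (1).

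## 4 Discussion

### 4.1 Scope of the Results

Theorem 5 bounds the explained fraction of variance by $C_\epsilon/r$. It does not show that this fraction is exactly zero at a fixed rank. It also leaves out exactly noiseless sources and sources of very unequal sizes.

The limits are iterated. A diagonal argument gives the same conclusions when $m$ and $r$ grow sufficiently slowly, but we obtain no explicit growth rates. The proofs use Gaussian noise and isotropic Gaussian embeddings. With anisotropic embeddings, the spectrum of a source carries information about its orientation, which changes the problem.

### 4.2 Conclusion

For many large sources of balanced sizes, and large rank, integration becomes possible when $\sum_s(n_s-\sigma_s^2)_+^2$ exceeds $Nr$. It is then possible in polynomial time, even though no pair of sources can be aligned on its own.

---

# Technical Supplementary Material

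Sections S.1–S.3 prove the main results. Section S.4 proves the three lemmas they use.

## S.1 Proof of Proposition 2

As $N\to\infty$, we have $|\mathcal V_s|/n_s\to1$, and the expected number of entities lying in three sources is $O(N^{-1/2})$. The counts $|\mathcal V_s\cap\mathcal V_t|$ converge jointly to independent ${\rm Poisson}(c_sc_t/m)$ variables.

Condition on the index sets, and fix entities $i,j$ private to distinct sources $s,t$. Let $J_k$ consist of the shared entities of source $k$, together with $i$ or $j$ if that source contains one of them. Given the embeddings indexed by $\bigcup_kJ_k$, the matrices $W^k$ are independent, and the law of $W^k$ depends only on $X_{J_k}$. We may therefore apply Lemma S.1 to one source at a time.

Up to $o(1)$ in total variation, the observations then consist of $\mathcal D$, the row
$$y_{i,s}=Q_s\big(\sqrt{\theta_s}\,x_i+\sqrt{1-\theta_s}\,z_i\big),\qquad z_i\sim N(0,I_r),$$
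the analogous row $y_{j,t}$, and variables generated from these by independent randomization.

In this limit, $y_{i,s}$ and $y_{j,t}$ are independent standard Gaussian vectors, independent of $(Q,\mathcal D)$. Given all of these, the mean of $x_i^\top x_j$ is $\sqrt{\theta_s\theta_t}\,y_{i,s}^\top Q_sQ_t^\top y_{j,t}$. Hence, for any $H=H(\mathcal D)$,
$$\mathbb E\big(\sqrt{\theta_s\theta_t}\,y_{i,s}^\top Hy_{j,t}-x_i^\top x_j\big)^2=r-\theta_s\theta_t\big(r-\mathbb E\|H-Q_sQ_t^\top\|_{\rm F}^2\big).\tag{S.1}$$
The posterior mean of $x_i^\top x_j$ has this form with $H=\mathbb E[Q_sQ_t^\top\mid\mathcal D]$. The least mean squared error in the limit is thus $r-\theta_s\theta_tq_{st}$.

To transfer this lower bound to finite $N$, clip both the estimate and $x_i^\top x_j$ to $[-M,M]$. This does not increase the loss, and it makes the loss bounded. Let $N\to\infty$ and then $M\to\infty$. For part (ii), $H_{st}$ is bounded and the rows $y_{i,s}$ have bounded moments of every order. So (S.1) transfers by uniform integrability.

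Finally, $\mathbb E\|W_0^*\|_{\rm F}^2\sim r(\sum_kn_k)^2$. The number of pairs $(i,j)$ private to $(s,t)$, divided by $(\sum_kn_k)^2$, tends to $\omega_{st}$ in $L^1$. Summing over the entries proves both parts. ∎

## S.2 Proof of Theorem 4

We work in the graph model and fix $s\ne t$ with $w_sw_t>0$. Put $\widetilde T=Q_s^\top T_{st}Q_t$. The rotations at intermediate vertices cancel. So $\widetilde T$ is a normalized sum over paths of products of edge matrices, where an edge $e$ traversed from $k$ to $l$ has matrix
$$M_e=\rho\,u_{e,k}u_{e,l}^\top,\qquad \rho^2=\theta_k\theta_l .$$
These matrices are independent, and
$$\mathbb EM_e=\rho^2I,\qquad \mathbb EM_eM_e^\top=\mathbb EM_e^\top M_e=\rho^2(r+2\rho^2)I .\tag{S.2}$$

Since the edges form a Poisson process, the expectation of a sum over distinct edges is a sum over their endpoints, weighted by the intensities. The intensity of an edge times $\rho^2$ equals $w_kw_l/m$. Therefore
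$$\mathbb E\widetilde T=(m\Lambda)^{1-L}\sum_{s_1,\dots,s_{L-1}}\ \prod_{k=1}^{L-1}w_{s_k}^2\cdot I=\{1-O(L^2/m)\}\,I,$$
where the error comes from the requirement that the sources be distinct.

Expand $\mathbb E\|\widetilde T\|_{\rm F}^2$ over pairs of paths in the multigraph. By (S.2), pairs of identical paths contribute $O(m\{(r+2)/\Lambda\}^L)=O(1/m)$.

For two different paths, the common edges form vertex-disjoint runs. Let $j_1,j_2\ge0$ be the lengths of the runs at $s$ and at $t$. Let $g$ be the number of other runs and $j$ the total number of common edges. We bound the contribution of one such overlap pattern.

*The trace.* Each edge that is not common averages to $\rho^2I$. What remains is a trace in which the product $B$ along each run occurs twice, possibly transposed. Its absolute value is at most $r\prod\|B\|_{\rm F}^2$. After one factor $\rho^2$ is removed for each distinct edge, (S.2) bounds the expectation in absolute value by $r^{g+3}(r+2)^j$. If $g=0$, the trace is $\|B_1B_2\|_{\rm F}^2$ for the two end runs, and the bound improves to $r(r+2)^j$.

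*The labels.* Glue the two paths along their runs and endpoints. The resulting graph has $2L-j$ edges and $2L-j-g-2$ vertices other than $s,t$. Of these, $2g+\mathbf 1_{j_1>0}+\mathbf 1_{j_2>0}$ have degree three and the rest have degree two. The vertex $s$ has degree $2-\mathbf 1_{j_1>0}$, and similarly for $t$. Sum over the labels of the other vertices without restriction. Each vertex of degree two gives $m\Lambda$, and each vertex of degree three gives $m\Lambda_3$. Including the normalization of $T_{st}$, the total weight is at most
$$\Lambda^{-j}\Big(\frac{\Lambda_3^2}{m\Lambda^3}\Big)^{g}\Big(\frac{\Lambda_3}{w_s\Lambda}\Big)^{\mathbf 1_{j_1>0}}\Big(\frac{\Lambda_3}{w_t\Lambda}\Big)^{\mathbf 1_{j_2>0}}.$$

For $g=0$, summing the two geometric series in $j_1$ and $j_2$ gives at most $r/(\alpha_s\alpha_t)$. For $g\ge1$, each further run is specified by its length, its two positions and its direction. There are thus at most $L^2(2L^3)^g$ patterns, and all $g\ge1$ together contribute $O(L^5/m)$. It follows that
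$$\mathbb E\|\alpha_s\alpha_t\widetilde T-I\|_{\rm F}^2\le r(1-\alpha_s\alpha_t)+o(1),$$
uniformly in $s,t$. The projection in Step III does not increase the distance to $Q_sQ_t^\top$. Proposition 2(ii) now gives the theorem.

The color-coding estimate is conditionally unbiased for $T_{st}$. The bounds above control the sum of the absolute values of the expected terms, so one coloring has second moment $O(\varpi^{-2})$. The average in Remark 3 therefore adds only $O(1/m)$ to the mean squared error. ∎

## S.3 Proof of Theorem 5

Since $\sum_{s\ne t}\omega_{st}\to1$, Proposition 2 reduces the theorem to
$$\limsup_m\sum_{s\ne t}\omega_{st}\theta_s\theta_tq_{st}\le C_\epsilon.\tag{S.3}$$
As $q_{st}\le r$, we may assume that $r$ exceeds any given function of $\epsilon$. Put $\eta=(1-\epsilon)^{-1/5}>1$.

### S.3.1 From Estimation to Divergence

For $z\in[1,\eta]$, let the graph $\mathcal G$ have ${\rm Poisson}(zc_sc_t/2m)$ directed edges from $s$ to $t$, for every $(s,t)\in[m]^2$. Generate observations on the edges as before. The directions and the loops carry no information about the $Q_s$, so $z=1$ is equivalent to the graph model.

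Let $P_{\mathcal G}$ be the law of the observed vectors given $\mathcal G$. Let $P^0_{\mathcal G}$ be the law under which they are independent standard Gaussian vectors. Put $\Phi(z)=\mathbb E\,{\rm KL}(P_{\mathcal G}\|P^0_{\mathcal G})$.

Add an edge from $s$ to $t$, with observations $(y,y')$. The vector $y'$ is standard Gaussian and independent of $(Q,\mathcal D)$. Hence
$$\mathbb E[y\mid y',\mathcal D]=\sqrt{\theta_s\theta_t}\;\mathbb E[Q_sQ_t^\top\mid\mathcal D]\,y'.$$
Any law with mean $v$ has divergence at least $\|v\|^2/2$ from $N(0,I)$. By the chain rule, the new edge raises the expected divergence by at least $\theta_s\theta_tq_{st}(z)/2$. Moreover $q_{st}(z)\ge q_{st}(1)$, because more edges give more data.

The derivative $\Phi'(z)$ is the sum of these expected increments, weighted by $c_sc_t/2m$. Integrating from 1 to $\eta$ gives
$$\Phi(\eta)\ge\frac{\eta-1}{4}\,m\bar c^2\sum_{s\ne t}\omega_{st}\theta_s\theta_tq_{st}.\tag{S.4}$$
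From now on $z=\eta$.

### S.3.2 The Second Moment

On the set $\mathbb B$ of real $r\times r$ matrices with spectral norm below 1, define
$$K(Z,Z')=\det(I-ZZ'^\top)^{-1}=\sum_{k\ge0}{\rm tr}\,{\rm Sym}^k(ZZ'^\top),$$
where ${\rm Sym}^k$ is the $k$th symmetric power. This kernel is positive definite. Its reproducing kernel Hilbert space $\mathcal H$ is the orthogonal sum of spaces $\mathcal H_k$ of homogeneous polynomials of degree $k$, described in Section S.4.2.

Given the rotations, the likelihood ratio of an edge from $s$ to $t$ is the Mehler kernel $\sum_\gamma\rho^{|\gamma|}{\rm He}_\gamma(Q_s^\top y){\rm He}_\gamma(Q_t^\top y')$. Here $\rho^2=\theta_s\theta_t$, and the ${\rm He}_\gamma$ are the orthonormal Hermite polynomials. The group $O(r)$ acts on those of degree $k$ by ${\rm Sym}^k$.

Take an independent copy $Q'$ of the rotations, and put $O_s=Q_s^\top Q_s'$. Under $P^0_{\mathcal G}$, the inner product of the two likelihood ratios of the edge is $\det(I-\rho^2O_sO_t^\top)^{-1}$. Jensen's inequality gives ${\rm KL}(P_{\mathcal G}\|P_{\mathcal G}^0)\le\log\mathcal Z$, where
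$$\mathcal Z=\int\prod_{(s,t)\in\mathcal G}\det(I-\theta_s\theta_tO_sO_t^\top)^{-1}\prod_sdO_s .$$

### S.3.3 Averaging over the Graph

We bound the mean of $\mathcal Z$ by norms of functions of one rotation. A related reduction for random regular graphs appears in Galanis et al. (2015).

For types $a,b$ put $\tau_{ab}=\eta\,\theta_b\sqrt{c_b/c_a}$. By the definition and Assumption 2,
$$\tau_{ab}\tau_{ba}=\eta^2\theta_a\theta_b,\qquad \tau_{ab}^2\le\eta^{-3}.$$
Give a half-edge $h$ the radius $\tau_h=\tau_{ab}$ if it lies at a source of type $a$ and its other end has type $b$.

Let $(e_{kl})_l$ be an orthonormal basis of $\mathcal H_k$. Put $F=\sum_{k,l}\eta^{-k}\zeta_{kl}e_{kl}$, with independent standard complex Gaussian $\zeta_{kl}$. Then
$$\mathbb E\,F(\tau_{ab}O)\overline{F(\tau_{ba}O')}=\det(I-\theta_a\theta_bOO'^\top)^{-1}.$$
The dimension of $\mathcal H_k$ grows polynomially in $k$, so
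$$C_F:=\mathbb Ee^{\|F\|_{\mathcal H}^2/2}=\prod_k(1-\eta^{-2k}/2)^{-\dim\mathcal H_k}<\infty .$$
In particular, $\mathbb E\|F\|_{\mathcal H}^{2M}\le C_F2^MM!$ for every $M$.

Let $M_{ab}$ be the number of edges from type $a$ to type $b$. For each $(a,b)$, condition on how many tails and heads of such edges every source carries, and call this information $\mathcal C$. Given $\mathcal C$, the tails are matched to the heads by independent uniform bijections.

Take an independent copy $F_{ab}$ of $F$ for each $(a,b)$. Set $F_h=F_{ab}$ on the corresponding tails and $F_h=\overline{F_{ab}}$ on the heads. Wick's formula writes the expectation of a product of these variables as a sum over exactly these bijections. Thus
$$\mathbb E[\mathcal Z\mid\mathcal C]=\frac1{\prod_{a,b}M_{ab}!}\ \mathbb E_F\prod_s\int\prod_{h\text{ at }s}F_h(\tau_hO)\,dO.\tag{S.5}$$

### S.3.4 Bounding Each Source

Let $\ell_s=\sum_{h\text{ at }s}\tau_h^2$. Call $s$ *light* if $\ell_s\le r/\eta$, and *heavy* otherwise. Put $C_1=(1-1/\eta)^{-1/2}$.

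A half-edge with $\tau_h=0$ contributes the constant $|F_h(0)|\le\|F_h\|_{\mathcal H}$. For the others let $D_h=\lfloor r/\tau_h^2\rfloor-1$. For large $r$,
$$\tau_h^2(D_h+1)\le r,\qquad D_h\ge(r-2)/\tau_h^2,\qquad D_h-1\ge\eta r .$$
At a light source, $\sum_h1/D_h\le\ell_s/(r-2)\le1$. Hölder's inequality and Lemma S.2 then bound the modulus of its integral in (S.5) by $\prod_hC_1\|F_h\|_{\mathcal H}$. At a heavy source we use the pointwise bound
$$|F_h(\tau_hO)|\le(1-\tau_h^2)^{-r/2}\|F_h\|_{\mathcal H}\le C_1^r\|F_h\|_{\mathcal H}.$$

Let $V$ be the number of half-edges, and $V'$ the number at heavy sources. The moment bound for $F$ turns (S.5) into
$$\log\mathbb E[\mathcal Z\mid\mathcal C]\le(V+rV')\log C_1+\tfrac12V\log2+O(1),\tag{S.6}$$
where $O(1)$ does not depend on $m$. We have $\mathbb EV=\eta m\bar c^2$.

For $s$ of type $a$, the variable $\ell_s$ is compound Poisson with jumps at most 2. Its mean is
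$$\sum_b\eta\,c_ac_b\pi_b\,\tau_{ab}^2=\eta^3\Lambda\le r/\eta^2 ,$$
so its variance is at most $2r$. Chebyshev's inequality gives $\mathbb P(\ell_s>r/\eta-2)\le C_\epsilon/r$. Seen from a given edge, the other edges form a Poisson process with the original law (Mecke's formula). Hence $\mathbb EV'\le(C_\epsilon/r)\,\mathbb EV$.

Taking expectations in (S.6) and using Jensen's inequality, we get $\Phi(\eta)\le C_\epsilon m\bar c^2+O(1)$. Together with (S.4), this proves (S.3). ∎

## S.4 Details of the Proofs

### S.4.1 A Single Source

**Lemma S.1.** *Let $X\in\mathbb R^{n\times r}$ be standard Gaussian, and let $W=XX^\top+\sigma E$ with $E$ as in Section 2.2. Suppose that $\sigma^2/n\to\nu>0$, and put $\theta=(1-\nu)_+$. Let $Y$ be $\sqrt n$ times the matrix of the $r$ leading eigenvectors, with random signs. Fix a finite set $J$ of rows. Then $(X_J,Y_J,W)$ is within $o(1)$ in total variation of a triple in which $X_J$ is standard Gaussian,*
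$$Y_J=(\sqrt\theta\,X_J+\sqrt{1-\theta}\,G)\,Q^\top,$$
*and $W$ is conditionally independent of $X_J$ given $Y_J$. Here $G$ is standard Gaussian, $Q$ is Haar, and $X_J,G,Q$ are independent.*

*Proof.* Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $W/n$, and let $U$ be the full eigenvector matrix with random column signs. Let $\Xi=U^\top X/\sqrt n$ have rows $\xi_k^\top$, and let $\Xi_0$ consist of its first $r$ rows.

*Overlaps.* We use the resolvent argument for spiked matrices (Benaych-Georges and Nadakuditi, 2011). For nonreal $z$, the matrix $n^{-1}X^\top(\sigma E/n-z)^{-1}X$ converges in probability to $g(z)I$. Here $g=-1/(z+\nu g)$ is the Stieltjes transform of the semicircle law of variance $\nu$. By the Woodbury identity,
$$\sum_k\frac{\xi_k\xi_k^\top}{\lambda_k-z}\to\frac{g(z)}{1+g(z)}\,I .$$
The scalar limit is the transform of a probability measure. If $\nu<1$, its only atom is at $1+\nu>2\sqrt\nu$ and has mass $\theta$. If $\nu\ge1$, it has no atom. Interlacing gives $\lambda_{r+1}\le2\sqrt\nu+o_P(1)$. Hence, in probability,
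$$\Xi_0^\top\Xi_0\to\theta I,\qquad\sum_{k>r}\xi_k\xi_k^\top\to(1-\theta)I,\qquad\max_{k>r}\|\xi_k\|\to0.\tag{S.7}$$

*Weak convergence of the posterior.* By orthogonal invariance, $U$ is Haar and independent of $(\lambda,\Xi)$. Given $\lambda$, the law of $\Xi$ is invariant under sign changes of its rows and under right multiplication by $O(r)$. Put $v_k=\sqrt n\,U_{J,k}$. Given $(U,\lambda)$, the matrix $X_J$ is therefore distributed as
$$\Big(Y_J\Xi_0+\sum_{k>r}\varepsilon_kv_k\xi_k^\top\Big)Q,$$
with $\Xi$ drawn given $\lambda$, independent uniform signs $\varepsilon_k$, and an independent Haar matrix $Q$.

The $v_k$ are exchangeable, have bounded fourth moments, and satisfy $\sum_kv_kv_k^\top=nI$. So the matrices $v_kv_k^\top$ have mean $I$, and their covariances for distinct $k$ are $O(1/n)$. By (S.7) and the inequalities of Chebyshev and Markov,
$$\sum_{k>r}v_kv_k^\top\otimes\xi_k\xi_k^\top\to(1-\theta)I,\qquad\sum_{k>r}\|v_k\|^4\|\xi_k\|^4\to0$$
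in probability. Apply Lyapunov's central limit theorem to the signs, and absorb the polar factor of $\Xi_0$ into $Q$. The conditional law of $X_J$ is then at bounded-Lipschitz distance $o_P(1)$ from the law of $(\sqrt\theta\,Y_J+\sqrt{1-\theta}\,G)Q$ given $Y_J$.

*Total variation.* The gradient in $X_J$ of the joint log-density of $(X,W)$ is $(EX/\sigma-X)_J$, which has bounded second moment. Translating the posterior of $X_J$ by $h$ therefore moves it by $O(\|h\|_{\rm F})$ in expected total variation. The same holds for the approximating law, since $\theta<1$.

Convolving both laws with $N(0,\delta^2I)$ thus changes them by $O(\delta)$. After the convolution, their total variation distance is at most a $\delta$-dependent constant times the original bounded-Lipschitz distance. Letting $n\to\infty$ and then $\delta\to0$ gives convergence in expected total variation.

Finally, $Y_J$ is a rescaled corner of fixed size of a Haar matrix. It converges in total variation to a standard Gaussian matrix (Diaconis et al., 1992). The approximating posterior depends on the data only through $Y_J$. Reversing the Gaussian regression, conditionally on $Q$, gives the stated form. ∎

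### S.4.2 An Inequality on the Orthogonal Group

The space $\mathcal H_k$ consists of the functions $Z\mapsto\langle\Theta,Z^{\otimes k}\rangle$, where the tensor $\Theta$ is symmetric in its $k$ row indices and, separately, in its $k$ column indices. The norm is the least Euclidean norm of such a $\Theta$.

Fixing the first row index and the first column index of $\Theta$ leaves a tensor of the same kind, of order $k-1$. The squared norms of these slices add up to $\|\Theta\|^2$. Hence every $f\in\mathcal H$ can be written as
$$f(Z)=f(0)+\sum_{i,j}Z_{ij}h_{ij}(Z),\qquad\sum_{i,j}\|h_{ij}\|_{\mathcal H}^2\le\|f\|_{\mathcal H}^2-f(0)^2.\tag{S.8}$$

For $B\in\mathbb B$ define
$$R_B(Z)=(I-BB^\top)^{1/2}(I-ZB^\top)^{-1},\qquad k_B=\det R_B,$$
$$\phi_B(Z)=-B+R_B(Z)\,Z\,(I-B^\top B)^{1/2}.$$
The Möbius map $\phi_B$ is a bijection of $\mathbb B$ and of $O(r)$, with inverse $\phi_{-B}$. It satisfies the standard identity (Harris, 1974)
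$$I-\phi_B(Z)\phi_B(Z')^\top=R_B(Z)(I-ZZ'^\top)R_B(Z')^\top.\tag{S.9}$$
Taking determinants gives $K(Z,Z')=k_B(Z)k_B(Z')K(\phi_B(Z),\phi_B(Z'))$. So $f\mapsto k_B\cdot(f\circ\phi_B)$ is a unitary map of $\mathcal H$, and it sends 1 to $k_B$.

**Lemma S.2.** *Let $D\ge r+2$ be an integer, and let $\tau>0$ satisfy $\tau^2(D+1)\le r$. Every $f$ in $\mathcal H$ or in its complexification satisfies*
$$\|f\|_D:=\Big(\int_{O(r)}|f(\tau Q)|^D\,dQ\Big)^{1/D}\le\Big(1-\frac r{D-1}\Big)^{-1/2}\|f\|_{\mathcal H}.$$

The proof centers a maximizer by a Möbius map and then uses its second variation. We borrow this strategy from the proof of sharp Hardy–Littlewood–Sobolev inequalities by Frank and Lieb (2012).

*Proof.* Since $\|f_1+{\rm i}f_2\|_D^2\le\|f_1\|_D^2+\|f_2\|_D^2$, we may take $f$ real. Let $S$ be the supremum of $\|f\|_D$ over the unit ball of $\mathcal H$.

*A positive maximizer.* Weakly convergent sequences in $\mathcal H$ converge pointwise and boundedly on $\tau O(r)$, so a maximizer $f_0$ exists. The function $\Psi={\rm sgn}(f_0)|f_0/S|^{D-1}$ has norm 1 in $L^{D/(D-1)}$. Write $T\Psi=\int\Psi(\tau Q)K(\cdot,\tau Q)\,dQ$. Since $K>0$ pointwise,
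$$\|T|\Psi|\|_{\mathcal H}\ge\|T\Psi\|_{\mathcal H}\ge\langle T\Psi,f_0\rangle=S.$$
Let $f=T|\Psi|/\|T|\Psi|\|_{\mathcal H}$. Then $f>0$ and $\|f\|_D\ge\int|\Psi|f=\|T|\Psi|\|_{\mathcal H}\ge S$. So $f$ is a maximizer of unit norm.

*Variations.* Let $\mu$ be the probability measure on $\tau O(r)$ with density $(f/S)^D$. For $h\perp f$, expand the inequality $\|f+\delta h\|_D^D\le S^D(1+\delta^2\|h\|_{\mathcal H}^2)^{D/2}$ to second order in $\delta$. This gives $\mathbb E_\mu[h/f]=0$ and $(D-1)\mathbb E_\mu(h/f)^2\le\|h\|_{\mathcal H}^2$. Thus, for all $h\in\mathcal H$,
$$\mathbb E_\mu[h/f]=\langle h,f\rangle,\qquad{\rm Var}_\mu(h/f)\le\frac{\|h\|_{\mathcal H}^2}{D-1}.\tag{S.10}$$

*Centering.* Because $\tau<1$, the function $B\mapsto\mathbb E_\mu\log k_B$ tends to $-\infty$ at the boundary of $\mathbb B$. At a maximum its gradient vanishes, which reads
$$\mathbb E_\mu[(I-ZB^\top)^{-1}Z]=(I-BB^\top)^{-1}B.$$
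Since $B(I-B^\top B)^{1/2}=(I-BB^\top)^{1/2}B$, this says that $\mathbb E_\mu\phi_B=0$. Fix this $B$, and put $\beta=\langle f,k_B\rangle=\mathbb E_\mu[k_B/f]>0$.

*The maximizer is correlated with $k_B$.* Transport (S.8) by the unitary map above to obtain
$$f=\beta k_B+\sum_{i,j}(\phi_B)_{ij}h_{ij},\qquad\sum_{i,j}\|h_{ij}\|_{\mathcal H}^2\le1-\beta^2 .$$
We have $\|\phi_B\|_{\rm F}^2\le r$ on $\mathbb B$. By (S.10), the centering and the Cauchy–Schwarz inequality,
$$1-\beta^2=\langle f-\beta k_B,f\rangle=\sum_{i,j}{\rm Cov}_\mu\big((\phi_B)_{ij},\,h_{ij}/f\big)\le\Big(\frac{r(1-\beta^2)}{D-1}\Big)^{1/2}.$$
Hence $\beta^2\ge1-r/(D-1)$.

*Conclusion.* Hölder's inequality gives $\beta=S^{-D}\int k_Bf^{D-1}\le\|k_B\|_D/S$. It remains to show that $\|k_B\|_D\le1$. Apply Lemma S.3 with $A=\tau B$, and use $1-\tau^2x\ge(1-x)^{\tau^2}$ for $x\in[0,1]$. This gives
$$\|k_B\|_D^D\le\det(I-BB^\top)^{\frac D2\{1-\tau^2(D+1)/r\}}\le1 .\qquad∎$$

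### S.4.3 Moments of a Determinant

**Lemma S.3.** *For $A\in\mathbb B$ and every integer $D\ge r-1$,*
$$\int_{O(r)}\det(I-QA^\top)^{-D}\,dQ\le\det(I-AA^\top)^{-D(D+1)/(2r)}.$$

*Proof.* By invariance of Haar measure, take $A={\rm diag}(a_1,\dots,a_r)$ with $a_i\in[0,1)$. Put $\Delta=\prod_i(1-a_i^2)$ and $\ell=D-r+1$.

*Passing to a positive moment.* Differentiating (S.9) in $Z$ at $Z=Z'=Q$ gives $d\phi_A\,\phi_A^\top=R_A(dQ\,Q^\top)R_A^\top$. On skew-symmetric matrices, the map $M\mapsto RMR^\top$ has determinant $(\det R)^{r-1}$. So $\phi_A$ has Jacobian $k_A^{r-1}$ on $O(r)$.

Setting $Z'=0$ in (S.9) gives $k_A=\Delta^{-1/2}\det(I+\phi_AA)$. Changing variables in $\int k_A^D\,dQ=\int k_A^\ell\,k_A^{r-1}dQ$, we obtain
$$\int\det(I-QA)^{-D}dQ=\Delta^{-(D+\ell)/2}\,\mathcal J(a_1,\dots,a_r),\qquad \mathcal J=\int\det(I+QA)^\ell\,dQ.\tag{S.11}$$

*Equal singular values.* Let $\mathcal F$ be the complex exterior algebra on generators $\psi_{ij}$, $i\in[r]$, $j\in[\ell]$. An $r\times r$ matrix $Z$ acts on it through the first index, with trace $\det(I+Z)^\ell$. So $\mathcal J$ is the trace of the action of $A$ composed with the orthogonal projection $\Pi$ onto the space $\mathcal I$ of $O(r)$-invariants.

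By the first fundamental theorem of invariant theory, $O(r)$-invariant tensors are spanned by pairings of indices. Thus $\mathcal I$ is generated by the $\binom\ell2$ commuting elements $\varphi_{jl}=\sum_i\psi_{ij}\psi_{il}$, $j<l$, each of degree two. Counting monomials in them gives
$$\mathcal J(a,\dots,a)\le(1-a^2)^{-\binom\ell2}.\tag{S.12}$$

*General singular values.* We use the projection formula behind the color-flavor transformation (Zirnbauer, 1996; Wei and Khoruzhenko, 2009), and include its proof.

Write $\mathcal F=\mathcal F_1^{\otimes r}$, where $\mathcal F_1$ is the exterior algebra on $\psi_1,\dots,\psi_\ell$. On $\mathcal F_1$, consider the span of the degree operator $\mathsf N$, the multiplications by $\psi_j\psi_l$, and their adjoints. Let $\Gamma$ be the closure of the group generated by the exponentials of the skew-Hermitian elements of this span. It is compact, and it acts on $\mathcal F$ by $\gamma^{\otimes r}$.

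All these operators are even, so no signs arise between the tensor factors. The action on $\mathcal F$ is therefore generated by the total degree, the multiplications by $\varphi_{jl}$, and their adjoints. These commute with $O(r)$, so $\Gamma$ preserves $\mathcal I$.

The action on $\mathcal I$ is irreducible. Indeed, an operator on $\mathcal I$ that commutes with it preserves degree, and so sends 1 to a multiple of 1. It also commutes with the $\varphi_{jl}$, which generate $\mathcal I$ from 1, and so it is a scalar.

Put $v=\gamma1\in\mathcal F_1$. Schur's lemma gives $\Pi=\dim\mathcal I\int_\Gamma(vv^*)^{\otimes r}d\gamma$. Since $A$ acts as $\bigotimes_ia_i^{\mathsf N}$,
$$\mathcal J(a_1,\dots,a_r)=\dim\mathcal I\int_\Gamma\prod_{i=1}^r\langle v,a_i^{\mathsf N}v\rangle\,d\gamma .$$
Every factor is nonnegative. Hölder's inequality and (S.12) yield
$$\mathcal J(a_1,\dots,a_r)\le\prod_i\mathcal J(a_i,\dots,a_i)^{1/r}\le\Delta^{-\ell(\ell-1)/(2r)}.$$
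Substituting in (S.11) finishes the proof, because
$$\frac{D+\ell}2+\frac{\ell(\ell-1)}{2r}=\frac{D(D+1)}{2r}.\qquad∎$$
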